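# Diffusion Samplers Do Not Drop Modes: A Pointwise Power Law with a Sharp Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation guarantees for a diffusion sampler say nothing about events rarer than the error bound. We ask how far time discretization can suppress such events, and show that at worst it raises the target density to a power slightly above one. Let the data have bounded support, let the scores be exact, and let the noise variance shrink by a factor $\lambda$ per step. After a natural normalization, the DDIM output density $\bar p$ and the smoothed target density $\bar q\le1$ satisfy
$$\bar p(y)\ \ge\ e^{-\varepsilon_{\mathsf{init}}}\,\bar q(y)^{2/(\lambda+\sqrt\lambda)}\qquad\text{for every }y\in\mathbb R^d,$$
where $\varepsilon_{\mathsf{init}}$ is a negligible initialization error. The dimension does not appear, and the exponent is the best possible. We prove power laws of the same kind for the deterministic and stochastic samplers analyzed by Li, Wei, Chen and Chi. They imply Rényi divergence bounds $\widetilde O(d/T)$ for all orders up to nearly the number of steps $T$. The reverse inequality fails for DDIM, but holds for its implicit counterpart. All three laws follow from one variational inequality.

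**Keywords:** diffusion models, probability flow ODE, DDIM, DDPM, mode coverage, rare events

## 1 Introduction

A diffusion model adds Gaussian noise to data and then removes it in $T$ steps, using the scores of the noisy distributions (Sohl-Dickstein et al., 2015; Ho et al., 2020; Song et al., 2021b). Convergence theory compares the output law $p_1$ with the slightly smoothed data law $q_1$, usually in total variation (TV) or Kullback–Leibler (KL) divergence. Such guarantees leave rare events unprotected. A sampler with TV error $10^{-2}$ may never produce a subpopulation of frequency $10^{-6}$.

Li, Wei, Chen and Chi (2023) introduced an analysis that follows the density ratio $p_t/q_t$ along individual trajectories. Their key lemma expands the one-step change of this ratio, with a remainder controlled by the surprisal $-\log q_t(x)$. The remainder is at least quadratic in the surprisal. After $T$ steps the expansion is therefore informative only for surprisal up to about $\sqrt T$, and their proof discards atypical points. We ask what happens at those points:

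> *With a fixed number of steps, how small can the sampler's density be where the target density is arbitrarily small?*

**This paper.** The loss in log-density is at most linear in the surprisal, with a slope of order $1/T$ up to logarithms.

- *A power law for deterministic samplers.* We prove a pointwise bound $\bar p_1\ge e^{-b}\bar q_1^{\,\kappa}$ for a family containing DDIM and the ODE sampler of Li et al. (2023). No smoothness is assumed, and $T$ may be much smaller than $d$ (Theorem 1).
- *The exact exponent.* For DDIM our value of $\kappa$ cannot be lowered, even on the real line (Theorem 2).
- *The opposite law for implicit steps.* DDIM can overweight a low-density point beyond any power of the target. Its implicit version cannot (Theorem 3).
- *A power law for the stochastic sampler.* A similar lower bound holds for DDPM. Score errors affect it at $y$ only through the excess training loss on the example $y$ (Theorem 4).

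**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $u_+=\max\{u,0\}$. A law and its density share one symbol. The Rényi divergence is $\mathsf D_\alpha(q\,\|\,p)=\frac1{\alpha-1}\log\mathbb E_q[(q/p)^{\alpha-1}]$.

## 2 Preliminaries

**The forward process.** Let $X_0\sim\mu$ be the data. The usual forward process has marginals $\sqrt{\bar\alpha_t}X_0+\sqrt{1-\bar\alpha_t}Z$, where $\bar\alpha_t=\prod_{k\le t}\alpha_k$ and $Z\sim\mathcal N(0,I_d)$. We divide the forward and reverse iterates by $\sqrt{\bar\alpha_t}$, which changes no density ratio. The marginals become
$$q_t=\mu*\mathcal N(0,v_tI_d),\qquad v_t=(1-\bar\alpha_t)/\bar\alpha_t .$$
Let $\pi_{t,x}$ be the law of $X_0$ given $X_0+\sqrt{v_t}Z=x$, and let $m_t(x)$ be its mean. Put
$$W_t(x)=\frac{x-m_t(x)}{\sqrt{v_t}},\qquad S_t(x)=\frac{\mathrm{Cov}(\pi_{t,x})}{v_t}.$$
The score is $s_t^\star(x)=\nabla\log q_t(x)=(m_t(x)-x)/v_t$, and $\nabla m_t=S_t\succeq0$.

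**Normalized densities.** Raising a density to a power requires a unit of volume. We use the one set by the noise level:
$$\bar q_t(x)=(2\pi v_t)^{d/2}q_t(x)=\int e^{-|x-z|^2/(2v_t)}\,\mu(\mathrm dz)\in(0,1].$$
We call $U_t=-\log\bar q_t\ge0$ the *surprisal*. If $p_t$ is the law of a sampler's iterate $x_t$, we likewise put $\bar p_t=(2\pi v_t)^{d/2}p_t$.

## 3 Algorithms and main results

### 3.1 Assumptions and learning rates

**Target distribution.** We assume only that $\mu$ is supported in $\{|z|\le R\}$.

**Learning rates.** The schedule of Li et al. (2023) is designed to keep $(1-\alpha_t)/(1-\bar\alpha_t)$ small. We hold this ratio at a constant $h\le1/4$ for $2\le t\le T$. Equivalently,
$$v_{t-1}=\lambda v_t,\qquad\lambda=1-h.$$
Remark 1 in Section 5.2 treats their original schedule.

**Initialization.** Every sampler starts from $x_T\sim\mathcal N(0,v_TI_d)$, and we set
$$\varepsilon_{\mathsf{init}}=\frac{9R^2}{h^3v_T}.$$
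In our coordinates Li et al. start from $\mathcal N(0,(1+v_T)I_d)$. Its density is at least $e^{-d/(2v_T)}$ times ours, so all our density lower bounds carry over with this factor.

By the *standard regime* we mean $R\le T^{c_R}$, $v_1=T^{-c_0}$ and $v_T=T^{c_1}$, for positive constants with $c_1\ge2c_R+4$. In this regime $h\asymp\log T/T$ and $\varepsilon_{\mathsf{init}}=O(1/T)$.

### 3.2 Deterministic samplers

#### 3.2.1 Explicit samplers

For $c\in[\sqrt\lambda,\,1-h/2]$, consider the update
$$x_{t-1}=x_t+(1-c)v_ts_t^\star(x_t)=c\,x_t+(1-c)\,m_t(x_t),\qquad t=T,\dots,2.\tag{1}$$
The choice $c=1-h/2$ is the probability flow sampler of Li et al. (2023). The choice $c=\sqrt\lambda$ is DDIM (Song et al., 2021a).

**Theorem 1.** *The sampler (1) satisfies*
$$\bar p_1(y)\ge e^{-b}\,\bar q_1(y)^{\kappa}\qquad\text{for every }y\in\mathbb R^d,\tag{2}$$
*where*
$$\kappa=\frac{2(1-c)}{ch},\qquad b=d(T-1)\log\frac c{\sqrt\lambda}+\varepsilon_{\mathsf{init}}.$$

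The two endpoints give the following values.

| Sampler | $\kappa$ | $b$ |
|---|---|---|
| DDIM | $\frac{2}{\lambda+\sqrt\lambda}=1+\frac34h+O(h^2)$ | $\varepsilon_{\mathsf{init}}$ |
| Li et al. (2023) | $\frac2{2-h}=1+\frac12h+O(h^2)$ | at most $\frac14dh^2T+\varepsilon_{\mathsf{init}}$ |

**Iteration complexity.** Let $R^2\ge v_1$ and $\varepsilon\le1/2$. Then DDIM achieves $\bar p_1\ge e^{-\varepsilon}\bar q_1^{\,1+\varepsilon}$ everywhere in
$$T=O\Big(\frac1\varepsilon\log\frac{R^2}{\varepsilon v_1}\Big)$$
steps. In particular, suppose that $\mu\ge w\nu$ for a subpopulation $\nu$ of weight $w$. Then $\bar p_1\ge e^{-\varepsilon}(w\,\bar q_1^{\,\nu})^{1+\varepsilon}$, where $\bar q_1^{\,\nu}$ is the normalized smoothed density of $\nu$. This holds however small $w$ is, and whatever the remaining data are.

**Events and divergences.** The dimension enters when (2) is integrated, because the mean surprisal is at least $d/2$.

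**Corollary 1.** *Suppose that (2) holds with $b\ge0$ and $\kappa=1+\gamma>1$. Put $H=d\log\big(4+\frac{4R^2}{dv_1}\big)$. Then every Borel set $E$ satisfies*
$$p_1(E)\ge e^{-b-\gamma H}\,q_1(E)^{1+2\gamma}.$$
*Moreover, $\mathsf{TV}(q_1,p_1)\le b+\gamma H$, and $\mathsf D_\alpha(q_1\,\|\,p_1)\le b+\gamma H$ for $1<\alpha\le1+\frac1{2\gamma}$.*

In the standard regime, Theorem 1 gives $b+\gamma H=O(d\log^2T/T)$, and $\alpha$ may be of order $T/\log T$.

**Optimality.** For DDIM, no smaller exponent works for all $T$, even with an arbitrary constant prefactor.

**Theorem 2.** *Fix $h$, and let $0<\kappa'<2/(\lambda+\sqrt\lambda)$. There is a sequence of finitely supported targets on $\mathbb R$, schedules with ratio $\lambda$, and points $y$, along which $\varepsilon_{\mathsf{init}}\to0$ and DDIM satisfies $\bar p_1(y)/\bar q_1(y)^{\kappa'}\to0$.*

**Stability.** An $L^2(q_t)$ bound on the score error allows large errors on sufficiently rare regions. The relevant errors here are those met on the way to $y$.

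**Proposition 1.** *Run (1) with $C^1$ estimates $s_t$ such that $s_t-s_t^\star$ is bounded. Let $p_1$ be the density of the absolutely continuous part of the output. Almost every $y$ is the endpoint of a trajectory $(x_t)$ for which, for all $\zeta\in(0,1]$,*
$$-\log\bar p_1(y)\le\kappa e^{3\zeta}\Big(U_1(y)+\frac{h^2T}\zeta\sum_{t=2}^Tv_t\big|(s_t-s_t^\star)(x_t)\big|^2\Big)+h\sum_{t=2}^Tv_t\big\|\nabla(s_t-s_t^\star)(x_t)\big\|_*+b .$$

**Comparisons to previous works.** With exact scores, Li et al. (2023) obtain TV error $\widetilde O(d^2/T+d^6/T^2)$. Li, Wei, Chi and Chen (2024) improve this to $\widetilde O(d/T)$ when $T\gg d^2$, and Liang, Huang and Chen (2025) replace $d$ by an intrinsic dimension. Corollary 1 recovers the rate $\widetilde O(d/T)$ with no condition relating $T$ to $d$.

Those TV bounds protect an event of probability $\delta$ only once $T$ exceeds about $1/\delta$. Even the high-accuracy guarantees of Chen, Chewi, Daskalakis and Rakhlin (2026), which concern a different algorithm, need a step count that grows as $\delta\to0$. Theorem 1 covers all $\delta$ with a single $T$. We know of no earlier bound of the form (2) for general data.

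#### 3.2.2 An implicit sampler

Inequality (2) has no converse. Take $\mu=\frac12(\delta_{-1}+\delta_1)$ on $\mathbb R$. The origin is a fixed point of (1), with $S_t(0)=1/v_t$. In the standard regime, formula (7) below gives $-\log\bar p_1(0)=O(T\log T)$, while $U_1(0)=T^{c_0}/2$. If $c_0>1$, then $\bar p_1(0)$ eventually exceeds every fixed positive power of $\bar q_1(0)$.

The situation reverses if the denoiser is evaluated at the new point. Put $\rho=\lambda^{-1/2}$, and make any measurable choice of
$$x_{t-1}\in\arg\min_x\Big\{U_{t-1}(x)+\frac{|x-x_t|^2}{2(\rho-1)v_{t-1}}\Big\}.\tag{3}$$
The first-order condition is $x_{t-1}=\sqrt\lambda\,x_t+(1-\sqrt\lambda)\,m_{t-1}(x_{t-1})$, so this is implicit DDIM. It needs the proximal map of $-\log q_{t-1}$, an oracle of the kind that Fang et al. (2025) propose to learn.

**Theorem 3.** *The output of (3) has a density, and for almost every $y$,*
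$$\bar p_1(y)\le e^{\varepsilon_{\mathsf{init}}}\,\bar q_1(y)^{2\lambda/(1+\sqrt\lambda)}.$$

The exponent is $1-\frac34h+O(h^2)$. Since $U_1(y)\ge\mathrm{dist}(y,\operatorname{supp}\mu)^2/(2v_1)$, the output density has Gaussian decay away from the data at almost the ideal rate. This includes the regions between modes.

### 3.3 A stochastic sampler

In our coordinates, the DDPM-type sampler of Li et al. (2023) is
$$x_{t-1}=x_t+hv_ts_t(x_t)+\sqrt{hv_t}\,Z_t,\qquad Z_t\overset{\text{i.i.d.}}\sim\mathcal N(0,I_d),\tag{4}$$
where the $s_t$ are measurable score estimates. Put $\tau_t=\sqrt{v_t-v_1}$. Define the excess denoising loss on the example $y$ by
$$\Delta(y)=\sum_{t=2}^T\frac{hv_t}2\,\mathbb E\Big[\big|s_t(y+\tau_tZ)+Z/\tau_t\big|^2-\big|s_t^\star(y+\tau_tZ)+Z/\tau_t\big|^2\Big].$$
It vanishes for exact scores. Its mean under $q_1$ is the usual weighted score error $\sum_t\frac{hv_t}2\mathbb E_{q_t}|s_t-s_t^\star|^2$.

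**Theorem 4.** *Let $\gamma=5h\log(e/h)$ and $b=3dh^2T+\varepsilon_{\mathsf{init}}$. The sampler (4) satisfies*
$$\bar p_1(y)\ge e^{-b-\Delta(y)}\,\bar q_1(y)^{1+\gamma}\qquad\text{for every }y\in\mathbb R^d.$$

With exact scores, Corollary 1 then gives the TV rate $\widetilde O(d/T)$ of Li and Yan (2024), and extends it to Rényi orders up to about $T/\log^2T$. With inexact scores, the same proof gives the bound on $p_1(E)$ with an extra factor $\exp(-\mathbb E_{q_1}[\Delta\mid E])$. Any suppression of $E$ beyond the power law must therefore appear as excess training loss on examples from $E$.

## 4 Other related works

**Convergence theory.** Polynomial guarantees for general data go back to S. Chen et al. (2023), and Benton et al. (2024) obtained nearly linear dependence on $d$. For stochastic samplers, Jain and Zhang (2025) and Jiao, Zhou and Li (2025) prove KL rates of order $T^{-2}$. These are faster than the KL rate implied by Corollary 1. Liu et al. (2026) study DDPM in Rényi divergence, also motivated by low-probability regions.

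Closest to our method are the one-sided density comparisons of Li and Yan (2024) and Aghapour and Bayraktar (2026). They start a single step from the exact marginal and integrate the resulting error. Our argument for Theorem 1 telescopes along each trajectory and takes no average.

**Likelihood bounds.** The first step in the proof of Theorem 4 is the classical evidence lower bound (Sohl-Dickstein et al., 2015; Ho et al., 2020). Kong, Brekelmans and Ver Steeg (2023) give an exact pointwise likelihood formula in continuous time. Kingma et al. (2021) and Reeves and Pfister (2025) view the discrete loss as a Riemann sum and use monotonicity of the denoising error. For the optimal denoiser this monotonicity holds on average, but it can fail for an individual example. Inequality (13) below replaces it.

**Modes and supports.** Aithal et al. (2024) and Ashiq et al. (2026) study samples that fall between modes, as in the example of Section 3.2.2. Alieva et al. (2026) study recovery of the support, and Dennehy et al. (2026) study recovery of mixture weights.

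## 5 Analysis

We prove Theorems 1, 3 and 4 here. The remaining proofs are in the appendices.

### 5.1 Preliminary facts

Bounded support gives $|m_t|\le R$ and $\operatorname{tr}S_t\le R^2/v_t$. Define
$$V_t(x)=U_t(x)-\tfrac12|W_t(x)|^2.$$

**Lemma 1.** *We have $V_t\ge\frac12\operatorname{tr}S_t\ge0$. For any two noise levels $v_t,v_k$ and any $x,x'\in\mathbb R^d$,*
$$U_k(x')\le V_t(x)+\frac12\Big(\frac{v_t}{v_k}-1\Big)\operatorname{tr}S_t(x)+\frac{|x'-m_t(x)|^2}{2v_k}.\tag{5}$$

*Proof.* The Gibbs variational principle states that
$$U_k(x')=\min_\pi\Big\{\mathsf{KL}(\pi\,\|\,\mu)+\frac{\mathbb E_{X\sim\pi}|x'-X|^2}{2v_k}\Big\},\tag{6}$$
with minimizer $\pi_{k,x'}$. The equality case at $(t,x)$ gives $V_t(x)=\mathsf{KL}(\pi_{t,x}\|\mu)+\frac12\operatorname{tr}S_t(x)$, which proves the first claim. For (5), insert $\pi=\pi_{t,x}$ into (6) and use $\mathbb E_\pi|x'-X|^2=|x'-m_t(x)|^2+v_t\operatorname{tr}S_t(x)$. ∎

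Along a trajectory $(x_t)$ we write $U_t,V_t,W_t,S_t,m_t$ for the values at $x_t$.

### 5.2 Analysis for the explicit samplers (Theorem 1)

**Step 1: the density along a trajectory.** The update (1) has Jacobian $cI+(1-c)S_t\succeq cI$. It is thus smooth and strongly monotone, hence a diffeomorphism of $\mathbb R^d$. Every $y$ is the endpoint $x_1$ of exactly one trajectory, and a change of variables gives
$$-\log\bar p_1(y)=\frac{|x_T|^2}{2v_T}+d(T-1)\log\frac c{\sqrt\lambda}+\sum_{t=2}^T\log\det\Big(I+\frac{1-c}cS_t\Big).\tag{7}$$
The $t$-th summand is at most $\frac{1-c}c\operatorname{tr}S_t=\frac{\kappa h}2\operatorname{tr}S_t$. So we must bound the sum of these traces by the final surprisal.

**Step 2: a monotone potential.** We bound the surprisal *before* a step using the posterior *after* it. By (1),
$$\frac{x_t-m_{t-1}}{\sqrt{v_t}}=u_t:=(1-c)W_t+\sqrt\lambda\,W_{t-1}.$$
Lemma 1, applied with the posterior at $(t-1,x_{t-1})$, therefore gives
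$$V_t+\tfrac12|W_t|^2+\tfrac h2\operatorname{tr}S_{t-1}\le V_{t-1}+\tfrac12|u_t|^2.\tag{8}$$
Let $\chi=1-c+\sqrt\lambda\le1$ and $a=1-\chi(1-c)$. Then $\chi\sqrt\lambda\le c\le a\le1$. The Cauchy–Schwarz inequality yields
$$|u_t|^2\le\chi\big((1-c)|W_t|^2+\sqrt\lambda\,|W_{t-1}|^2\big)\le(1-a)|W_t|^2+a|W_{t-1}|^2.\tag{9}$$
Define $\Psi_t=V_t+\frac a2|W_t|^2$. By (8) and (9), $\Psi_t+\frac h2\operatorname{tr}S_{t-1}\le\Psi_{t-1}$. Summing over $t$ gives
$$\Psi_T+\frac h2\sum_{t=1}^{T-1}\operatorname{tr}S_t\le\Psi_1\le U_1(y).\tag{10}$$

**Step 3: the initial terms.** Since $1-c\ge h/2$ and $\kappa\ge1$,
$$\kappa a-1=\frac2h\Big(1-\frac h2-c\Big)+\kappa(1-c)(c-\sqrt\lambda)\ge\frac h2\Big(1-\frac h2-\sqrt\lambda\Big)\ge\frac{h^3}{16}.$$
We have $x_T=\sqrt{v_T}W_T+m_T$ and $\kappa h\le1$. Young's inequality and $V_T\ge0$ then give
$$\frac{|x_T|^2}{2v_T}+\frac{\kappa h}2\operatorname{tr}S_T\le\Big(1+\frac{h^3}{16}\Big)\frac{|W_T|^2}2+\Big(1+\frac8{h^3}\Big)\frac{R^2}{v_T}\le\kappa\Psi_T+\varepsilon_{\mathsf{init}}.\tag{11}$$

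**Step 4: conclusion.** Substituting (11) and then (10) into (7) gives $-\log\bar p_1(y)\le\kappa U_1(y)+b$. ∎

**Remark 1 (varying steps).** Suppose that $h,c,a,\kappa$ depend on $t$. Step 2 gives $\Psi_t+\frac{h_t}2\operatorname{tr}S_{t-1}\le\max\{1,a_t/a_{t-1}\}\Psi_{t-1}$ for $t\ge3$, and the upper bound $U_1(y)$ for $t=2$. Hence (2) holds with exponent
$$\max\Big\{\kappa_T,\ \max_{2\le t<T}\frac{\kappa_th_t}{h_{t+1}}\Big\}\prod_{t=3}^T\max\Big\{1,\frac{a_t}{a_{t-1}}\Big\}$$
and $b=d\sum_{t\ge2}\log(c_t/\sqrt{\lambda_t})+9R^2/(h_T^3v_T)$. For the schedule of Li et al. (2023), both $h_t$ and $|h_t/h_{t+1}-1|$ are $O(\log T/T)$. The exponent is then $1+O(\log^2T/T)$ for both their sampler and DDIM.

### 5.3 Analysis for the implicit sampler (Theorem 3)

**Step 1: the density along a trajectory.** The first-order condition in (3) reads $x_t=G_t(x_{t-1})$, where $G_t(x)=\rho x-(\rho-1)m_{t-1}(x)$. Let $\mathcal M_t$ be the closed set of points $x$ that solve (3) for the input $G_t(x)$. On $\mathcal M_t$ the second-order condition gives $\nabla G_t=\rho I-(\rho-1)S_{t-1}\succeq0$. Hence
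$$0\le\det\nabla G_t\le\rho^d\exp\big(-(1-\rho^{-1})\operatorname{tr}S_{t-1}\big)\qquad\text{on }\mathcal M_t.$$
By the area formula,
$$p_{t-1}(E)\le p_t\big(G_t(E\cap\mathcal M_t)\big)\le\int_{E\cap\mathcal M_t}p_t(G_t(x))\det\nabla G_t(x)\,\mathrm dx .$$
By induction, $p_1$ has a density. Moreover, almost every $y$ with $p_1(y)>0$ is the endpoint of a sequence of minimizers along which
$$-\log\bar p_1(y)\ge\frac{|x_T|^2}{2v_T}+(1-\rho^{-1})\sum_{t=1}^{T-1}\operatorname{tr}S_t.$$

**Step 2: a potential with controlled growth.** Put $\Phi_t=U_t+\frac{\rho-1}2|W_t|^2$. The minimum value in (3) equals $\Phi_{t-1}$.

Compare it with the value at the explicit point $x'=m_t+\sqrt\lambda(x_t-m_t)$. The quadratic term of (3) at $x'$ is $\frac{\rho-1}2|W_t|^2$. Lemma 1, now applied with the posterior *before* the step, gives $U_{t-1}(x')\le U_t+\frac{\rho^2-1}2\operatorname{tr}S_t$. Therefore
$$\Phi_{t-1}\le\Phi_t+\tfrac{\rho^2-1}2\operatorname{tr}S_t.$$

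**Step 3: conclusion.** Let $K=\rho(\rho+1)/2$, so that $\frac{\rho^2-1}2=K(1-\rho^{-1})$. Since $V_T\ge0$, we have $\Phi_T\le\rho U_T\le\rho(|x_T|+R)^2/(2v_T)$. Young's inequality with parameter $(\rho-1)/2\ge h/4$ gives
$$\Phi_T+\tfrac{\rho^2-1}2\operatorname{tr}S_T\le K\frac{|x_T|^2}{2v_T}+\varepsilon_{\mathsf{init}}.$$
Combining the three steps, $U_1(y)\le\Phi_1\le-K\log\bar p_1(y)+\varepsilon_{\mathsf{init}}$. Finally, $1/K=2\lambda/(1+\sqrt\lambda)\le1$. ∎

### 5.4 Analysis for the stochastic sampler (Theorem 4)

**Preparation.** Fix $y$ with $\Delta(y)<\infty$, and add an auxiliary level $v_{T+1}=v_T/\lambda$. Put $\omega_t=v_1/v_t=\lambda^{t-1}$ and $r_t=1-\omega_t=\tau_t^2/v_t$. With all functions evaluated at $y+\tau_tZ$, define
$$F_t=\frac{\mathbb E|m_t-y|^2}{v_t},\qquad\Theta_t=\mathbb E\operatorname{tr}S_t,\qquad\Lambda_t=\mathbb EU_t-\frac{r_td}2,\qquad J_t=h\Big(\frac{F_t}2+\omega_t\Theta_t\Big).$$
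Note that $\Lambda_1=U_1(y)$. Gaussian integration by parts gives $\mathbb E\langle Z,m_t-y\rangle=\tau_t\Theta_t$. Consequently
$$\mathbb E|W_t|^2=r_td-2r_t\Theta_t+F_t .$$

**Step 1: the evidence lower bound.** Let $\xi_1=y$, and let $\xi_t-\xi_{t-1}\sim\mathcal N(0,hv_tI_d)$ be independent. Then $\xi_t$ has the law of $y+\tau_tZ$. Dividing the transition densities of (4) by those of $\xi$ gives
$$p_1(y)=\mathbb E\Big[p_T(\xi_T)\exp\sum_{t=2}^T\Big(\big\langle s_t(\xi_t),\xi_{t-1}-\xi_t\big\rangle-\frac{hv_t}2|s_t(\xi_t)|^2\Big)\Big].$$
Apply Jensen's inequality, and use $\mathbb E[\xi_t-\xi_{t-1}\mid\xi_t]=hv_t(\xi_t-y)/\tau_t^2$. This yields
$$-\log p_1(y)\le-\mathbb E\log p_T(\xi_T)+\sum_{t=2}^Thv_t\,\mathbb E\Big[\frac{\langle s_t^\star,Z\rangle}{\tau_t}+\frac{|s_t^\star|^2}2\Big]+\Delta(y).$$
By the identities above, the $t$-th summand equals $J_t-h(1+\omega_t)d/2$. After normalization, the terms proportional to $d$ add up to
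$$\frac d2\Big[(T-1)\Big(\log\frac1\lambda-h\Big)+r_T-h\sum_{t=2}^T\omega_t\Big]=\frac d2\Big[(T-1)\Big(\log\frac1\lambda-h\Big)+hr_T\Big]\le dh^2T.$$
Therefore
$$-\log\bar p_1(y)\le\frac{|y|^2}{2v_T}+\sum_{t=2}^TJ_t+dh^2T+\Delta(y).\tag{12}$$

**Step 2: telescoping along rays.** The $J_t$ depend only on the marginals of $\xi$, so we may use the same $Z$ at every level. Apply Lemma 1 with $k=t+1$, $x=y+\tau_tZ$ and $x'=y+\tau_{t+1}Z$, and take expectations. Writing $r_t'=\lambda r_{t+1}$, we get
$$\Lambda_t-\Lambda_{t+1}\ge\frac h2F_t+\Big(\frac h2-r_t+\sqrt{r_tr_t'}\Big)\Theta_t.$$
For $t=1$ this gives $\Lambda_2\le U_1(y)$.

For $t\ge2$, note that $r_t'-r_t=-h+h(2-h)\omega_t$, which lies in $[-h,h]$. The coefficient of $\Theta_t$ is thus
$$h\Big(1-\frac h2\Big)\omega_t-\frac12\Big(\sqrt{r_t}-\sqrt{r_t'}\Big)^2\ge h\Big(1-\frac h2\Big)\omega_t-\frac{h^2}{2r_t}.$$
Hence
$$\Big(1-\frac h2\Big)J_t\le\Lambda_t-\Lambda_{t+1}+\frac{h^2\Theta_t}{2r_t},\qquad2\le t\le T.\tag{13}$$

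**Step 3: the remainder.** We distinguish two ranges of $t$.

- *Suppose $r_t\ge1/2$.* Cauchy–Schwarz gives $\tau_t\Theta_t\le\sqrt{dv_tF_t}$, so $\Theta_t\le\sqrt{2dF_t}\le F_t/2+d$. The last term of (13) is then at most $hJ_t+dh^2$.
- *Suppose $r_t<1/2$.* Lemma 1 with the posterior at $(1,y)$ gives $\mathbb EU_t\le U_1(y)+r_td/2$. Also $\Theta_t\le2\mathbb EU_t$. The last term of (13) is then at most $h^2U_1(y)/r_t+dh^2$.

In the second range, $r_t=h\sum_{i=0}^{t-2}\lambda^i\ge h(t-1)/2$, which forces $t-1<1/h$. So the sum of $h^2/r_t$ over this range is at most $2h\log(e/h)$. Summing (13) gives
$$\Big(1-\frac{3h}2\Big)\sum_{t=2}^TJ_t+\Lambda_{T+1}\le\Big(1+2h\log\frac eh\Big)U_1(y)+dh^2T.\tag{14}$$

**Step 4: conclusion.** Since $U_{T+1}\ge\frac12|W_{T+1}|^2$,
$$\Lambda_{T+1}\ge\frac{F_{T+1}}2-\Theta_{T+1}\ge\frac{\lambda(|y|-R)_+^2}{2v_T}-\frac{R^2}{v_T}.$$
Use $|y|^2\le(1+\frac h2)(|y|-R)_+^2+(1+\frac2h)R^2$ and $(1+\frac h2)(1-\frac{3h}2)\le\lambda$. These give
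$$\frac{|y|^2}{2v_T}\le\frac{\Lambda_{T+1}+R^2/v_T}{1-3h/2}+\Big(\frac12+\frac1h\Big)\frac{R^2}{v_T}.$$
Insert this and (14) into (12). As $h\le1/4$, we obtain
$$-\log\bar p_1(y)\le\frac{1+2h\log(e/h)}{1-3h/2}\,U_1(y)+3dh^2T+\varepsilon_{\mathsf{init}}+\Delta(y).$$
The coefficient of $U_1(y)$ is at most $1+5h\log(e/h)$. ∎

## 6 Discussion

With exact scores, explicit sampling changes the surprisal of a rare mode by at most a small multiplicative factor, and for DDIM we have found the exact factor. Implicit sampling gives the opposite guarantee and limits the mass placed away from the data.

Several questions remain. Theorem 2 lets $T$ grow with $h$ fixed, so the best exponent for a given pair $(h,T)$ may be smaller. We do not know the optimal exponents for the other samplers, or whether the factor $\log(e/h)$ in Theorem 4 is needed. Our proof of Theorem 1 uses the first-order form of the update, and does not cover the accelerated samplers of Li et al. (2023). It would also be useful to find one efficient sampler that obeys both power laws.

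## Appendix A. Proof of Theorem 2

The construction has two phases. In the first, faint atoms stretch the flow and push the trajectory away from the origin. In the second, a chain of ever lighter atoms captures the trajectory, each one being nearly tied with its predecessor at a grid time.

**Step 1: parameters.** Let $\rho=\lambda^{-1/2}$, so that the exponent in question is $2\rho^2/(\rho+1)$. Choose $g\in(1,\frac{2\rho}{\rho+1})$ with $g\rho>\kappa'$. Choose $\eta,\delta>0$ small, and then $B$ and an integer $N$ large, so that
$$(B^2-1)\,g\,\frac{\log(1+(\rho-1)\eta)}{(\rho-1)\eta}>\kappa'B^2\Big[\frac2{\rho(2-\delta)}+(1-\delta)^{2N}\Big].\tag{15}$$
We also take $\delta$ small enough, in terms of $\rho$ and $g$, for Step 3. These parameters stay fixed, and all asymptotics refer to a further parameter $A\to\infty$.

We index steps in the order of sampling by $k\ge-\lceil A\rceil$, with noise standard deviation $\sigma_k=\rho^{-k}$. In the coordinate $x_k/\sigma_k$, a DDIM step is
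$$\Gamma_k(u)=u+(\rho-1)\,m_k(\sigma_ku)/\sigma_k,\qquad\Gamma_k'=1+(\rho-1)S_k\ge1.$$

**Step 2: a reference path and the target.** Define $\hat x_k=\ell_k+\sigma_kw_k$ as follows.

- For $k\le0$, let $w_k=A$.
- For $0\le k<n$, let $w_{k+1}=w_k+(\rho-1)\eta/(gw_k)$. Here $n$ is the first index with $w_n\ge BA$. Let $\ell_k=0$ for all $k\le n$.
- For $n\le k<n+N$, let $w_{k+1}=(1-\delta)w_k$ and $\ell_{k+1}=\ell_k+\delta w_k\sigma_{k+1}$.

The sampler stops at $k=n+N$, and we take $y=\hat x_{n+N}$. For $0\le k<n$ we have $w_{k+1}^2-w_k^2=2(\rho-1)\eta/g+o(1)$. Hence
$$n=(1+o(1))\frac{g(B^2-1)A^2}{2(\rho-1)\eta}.\tag{16}$$

The target has two kinds of atoms: *leaders* $\ell_n=0,\ell_{n+1},\dots,\ell_{n+N}$, and *decoys* $z_j=g\hat x_j$ for $0\le j<n$. By "odds at time $k$" we mean posterior odds given the observation $\hat x_k$ at noise level $\sigma_k$. Give the origin mass $1$, and choose the other masses by two rules.

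- The odds of $z_j$ against the origin at time $j$ are $\epsilon_j/(1-\epsilon_j)$, where $\epsilon_j=\eta/(gw_j)^2$.
- The odds of $\ell_{j+1}$ against $\ell_j$ at time $j$ are $e^{-A}$.

In each rule the new atom is closer to $\hat x_j$ than its rival and has odds below one. So all masses are at most $1$, and their total is $O(A^2)$. Normalize them to obtain $\mu$. Since $R=O(A)$ and $v_T\ge\rho^{2A}$, we have $\varepsilon_{\mathsf{init}}\to0$.

**Step 3: only the intended atoms matter.**

*Decoys.* Put $\psi(u)=u-u^2/2$. The choice of $g$ gives $|g\rho^i-1|>g-1$ for every integer $i\ne0$. Hence there is $c_*=c_*(\rho,g)>0$ such that
$$\psi(g\rho^i)-\psi(g)\le-2c_*(1+\rho^{2i})\qquad(i\ne0).$$
At time $k=j+i$, the log-odds of $z_j$ against the origin equal
$$\log\frac{\epsilon_j}{1-\epsilon_j}+w_j^2\Big[\psi(g\rho^i)-\psi(g)+g\rho^{2i}\Big(\frac{\hat x_k}{\hat x_j}-\rho^{-i}\Big)\Big].$$
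For $i<0$ we have $\hat x_k/\hat x_j\le\rho^{-i}$. For $i>0$ we have $w_k\le w_j(1+O(i/A^2))$ and $\ell_k\le\delta\hat x_n/(\rho-1)$. Also $\hat x_k$ is decreasing for $k\le n$. Together these give, uniformly in $i>0$,
$$\hat x_k/\hat x_j\le\rho^{-i}+\delta/(\rho-1)+o(1).$$
So for small $\delta$ and large $A$, the log-odds are at most $-c_*A^2(1+\rho^{2i})$ whenever $i\ne0$. The decoy lies at distance $O(A(1+\rho^i))\,\sigma_k$ from $\ell_k$.

*Leaders.* Fix $n\le j<n+N$. Let $z=(\ell_j+\ell_{j+1})/2$ and $f_k=(\hat x_k-z)/\sigma_k^2$. The log-odds of $\ell_{j+1}$ against $\ell_j$ at time $k$ equal
$$-A+(\ell_{j+1}-\ell_j)(f_k-f_j).$$
At every step, $\hat x_{k+1}\ge\ell_k+\sigma_{k+1}w_k$ and $z-\ell_k\le\delta\sigma_kw_k/(\rho-1)$. For small $\delta$ it follows that
$$f_{k+1}-f_k\ge\frac{\rho-1}{\sigma_k^2}\Big[\sigma_kw_k-(\rho+1)(z-\ell_k)\Big]\ge\frac{(\rho-1)w_k}{2\sigma_k}.$$
The log-odds are therefore at most $-A$ for $k\le j$, and at least $-A+\Omega(A^2)\ge A$ for $k>j$. Thus at time $k$ the leader $\ell_k$ outweighs every other leader by a factor $e^A$. All leaders lie within $O(A)\sigma_k$ of $\ell_k$.

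*Consequence.* Up to errors $O(e^{-A/2})$ in the first two moments of $(X_0-\ell_k)/\sigma_k$, the posterior at time $k$ is $(1-\epsilon_k)\delta_0+\epsilon_k\delta_{z_k}$ for $0\le k<n$, and $\delta_{\ell_k}$ otherwise. The reference path is the DDIM trajectory for these ideal posteriors. So
$$\big|\Gamma_k(\hat x_k/\sigma_k)-\hat x_{k+1}/\sigma_{k+1}\big|=O(e^{-A/2}).$$

**Step 4: the exact trajectory.** Let $(x_k)$ be the DDIM trajectory ending at $y$. Each $\Gamma_k^{-1}$ is $1$-Lipschitz, and there are $O(A^2)$ steps. Hence $|x_k-\hat x_k|\le e^{-A/3}\sigma_k$ for all $k$ when $A$ is large.

This displacement changes the log-odds against $\ell_k$ of an atom at distance $u\sigma_k$ by at most $ue^{-A/3}$. By the bounds of Step 3, $S_k(x_k)=\eta+o(1)$ uniformly over $0\le k<n$. For DDIM every term of (7) is nonnegative, so
$$-\log\bar p_1(y)\ge(1-o(1))\,n\log\big(1+(\rho-1)\eta\big).\tag{17}$$

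**Step 5: the target density.** The logarithm of the ratio of the mass of $\ell_k$ to that of $\ell_{k+1}$ is
$$A+\tfrac12w_k^2\big(1-(1-\delta/\rho)^2\big)\le A+\delta w_k^2/\rho.$$
Also $\sum_{k\ge n}w_k^2\le w_n^2/(\delta(2-\delta))$. Keeping only the last leader in the integral that defines $\bar q_1(y)$ gives
$$U_1(y)\le\frac{B^2A^2}2\Big[\frac2{\rho(2-\delta)}+(1-\delta)^{2N}\Big]+o(A^2).$$
Together with (15)–(17), this shows that $-\log\bar p_1(y)-\kappa'U_1(y)\to\infty$. ∎

## Appendix B. Proofs of the auxiliary results

### B.1 Proof of Corollary 1

For $\theta\in(0,1)$ we have $2v_1U_1(y)\ge(|y|-R)_+^2\ge\theta|y|^2-\theta R^2/(1-\theta)$. Take $1/\theta=1+R^2/(dv_1)$. Then
$$\mathbb E_{q_1}e^{U_1/2}=(2\pi v_1)^{-d/2}\int e^{-U_1/2}\le(2/\theta)^{d/2}e^{d/4}\le e^{H/2}.$$
By Jensen's inequality, $\mathbb E_{q_1}e^{sU_1}\le e^{sH}$ for $0\le s\le1/2$. For the same reason, $\mathbb E_{q_1}[U_1\mid E]\le H+2\log(1/q_1(E))$ whenever $q_1(E)>0$.

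Inequality (2) says that $\log(q_1/p_1)\le b+\gamma U_1$. Taking $s=(\alpha-1)\gamma$ gives the Rényi bound. The other two claims follow from
$$\log\frac{q_1(E)}{p_1(E)}\le\mathbb E_{q_1}\Big[\log\frac{q_1}{p_1}\,\Big|\,E\Big],\qquad\mathsf{TV}(q_1,p_1)=\mathbb E_{q_1}\Big(1-\frac{p_1}{q_1}\Big)_+\le b+\gamma\,\mathbb E_{q_1}U_1.\qquad∎$$

### B.2 Proof of Proposition 1

Each update is a bounded continuous perturbation of $x\mapsto cx$, so it is onto by Brouwer's theorem. By Sard's theorem and the area formula, for almost every $y$ the density $p_1(y)$ is at least the contribution of any one trajectory ending at $y$.

We have $|\det(I+M)|\le e^{\|M\|_*}$ for every matrix $M$, and $(1-c)/c\le h$. The $t$-th log-determinant in (7) is therefore at most
$$\tfrac{\kappa h}2\operatorname{tr}S_t+hv_t\big\|\nabla(s_t-s_t^\star)(x_t)\big\|_*.$$

Put $e_t=\sqrt{v_t}(s_t-s_t^\star)(x_t)$ and $\beta=\zeta/T\le1/2$. Inequality (8) now holds with $u_t-(1-c)e_t$ in place of $u_t$. Young's inequality gives
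$$\tfrac12|u_t-(1-c)e_t|^2\le\tfrac{1+\beta}2|u_t|^2+h^2|e_t|^2/\beta.$$
Using (9) and $a\ge1/2$, we obtain
$$(1-\beta)\Big(\Psi_t+\frac h2\operatorname{tr}S_{t-1}\Big)\le(1+\beta)\Psi_{t-1}+\frac{h^2|e_t|^2}\beta.$$
Since $(1+\beta)/(1-\beta)\le e^{3\beta}$, iteration yields
$$\Psi_T+\frac h2\sum_{t=1}^{T-1}\operatorname{tr}S_t\le e^{3\zeta}\Big(U_1(y)+\frac{h^2T}\zeta\sum_{t=2}^T|e_t|^2\Big).$$
Use this in place of (10), and conclude with (11). ∎
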